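\documentclass[a4paper,10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}} \newcommand{\E}{\mathbb{E}} \newcommand{\T}{\top}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tr}{\mathsf{Tr}} \newcommand{\diag}{\mathsf{diag}}
\newcommand{\rank}{\operatorname{rank}} \newcommand{\wt}{\widetilde}
\newcommand{\mA}{\mathbf{A}} \newcommand{\mB}{\mathbf{B}} \newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}} \newcommand{\mE}{\mathbf{E}} \newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}} \newcommand{\mI}{\mathbf{I}} \newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}} \newcommand{\mP}{\mathbf{P}} \newcommand{\mQ}{\mathbf{Q}}
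\newcommand{\mR}{\mathbf{R}} \newcommand{\mS}{\mathbf{S}} \newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}} \newcommand{\mX}{\mathbf{X}} \newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}} \newcommand{\ve}{\mathbf{e}} \newcommand{\vf}{\mathbf{f}}
\newcommand{\vx}{\mathbf{x}} \newcommand{\vy}{\mathbf{y}} \newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}} \newcommand{\vth}{\bm{\theta}}

\title{Beyond Reweighting:\\ Generalized Inverses that No Weighted\\ Moore-Penrose Pseudoinverse Can Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized inverse $\mX$ of a fat matrix $\mA$ is a linear substitute for $\ell^p$ minimization, and it loses a factor equal to the induced $\ell^p$ norm of $\mX\mA$. The standard way to adapt the Moore-Penrose pseudoinverse (MPP) to this task is to introduce diagonal weights. For a matrix of rank $m$, Lewis weights lose at most $m^{|1/2-1/p|}$, and no linear method has a better worst-case order. We ask whether well chosen weights can always compete with the best generalized inverse of the \emph{given} matrix.

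We show that they cannot, by the largest possible margin. For every $1<p<\infty$, $p\neq2$, there are matrices for which some generalized inverse loses a constant factor while every reweighted MPP loses a factor of order $m^{|1/2-1/p|}$. For $p<2$ the constant can be arbitrarily close to one, and even averaging of order $m/\log^2m$ reweighted MPPs does not help.

Next, we construct sparse $m\times 2m$ matrices whose sparse pseudoinverse loses a constant factor for all $1\le p\le\infty$ at once, while every reweighted MPP loses $m^{|1/2-1/p|-\varepsilon}$. Finally, we prove that for $p=1$ and $p=\infty$ the $\varepsilon$ cannot be removed.
\end{abstract}

\section{Introduction}

Computing the solution of $\mA\vx=\vy$ with the smallest $\ell^p$ norm is a nonlinear task unless $p=2$. When the same matrix is used with many right-hand sides, it is attractive to replace this task by one fixed linear map. This paper is about how rich a family of linear maps is needed.

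\paragraph{Poor man's $\ell^p$ minimization.}
Let $\mA\in\R^{m\times n}$ have rank $m<n$, and let $\mA\mX=\mI$. The vector $\mX\vy$ solves the system, and its $\ell^p$ norm exceeds the optimal one by a factor of at most $\norm{\mX\mA}_{p\to p}$. Dokmani\'c and Gribonval \cite{DG} proposed to choose $\mX$ by minimizing this \emph{blow-up}, and called the result poor man's $\ell^p$ minimization. They also showed that many other matrix norms are minimized by the Moore-Penrose pseudoinverse (MPP). Their study leaves a basic question open: how much is gained by giving up the MPP?

\paragraph{Reweighting the MPP.}
A fair comparison should allow the MPP to be tuned. The usual way is to choose a positive diagonal matrix $\mW$ and use
\begin{equation}\label{eq:wmpp}
\mA^\dagger_\mW=\mW\mA^\T(\mA\mW\mA^\T)^{-1}.
\end{equation}
This family is remarkably expressive. If $1<p<\infty$ and the $\ell^p$-minimal solution $\widehat\vx$ has no zero entries, then $\widehat\vx=\mA^\dagger_\mW\vy$ for $w_i=|\widehat x_i|^{2-p}$; this underlies iteratively reweighted least squares \cite{DDFG}. Every inverse obtained by inverting an $m\times m$ submatrix is a limit of members of the family. If reweighting were always nearly optimal, the search for the best of all generalized inverses would reduce to a search for $n$ weights.

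\paragraph{Objectives.}
Write $\lambda_p(\mA)$ for the smallest blow-up of a generalized inverse, and $\omega_p(\mA)$ for the infimum over the family \eqref{eq:wmpp}. We address three questions:
\begin{enumerate}
\item Is $\omega_p(\mA)$ bounded by a function of $\lambda_p(\mA)$ and $p$? If not, how large can it be?
\item Does the answer change for sparse matrices with few columns?
\item When does the existence of a good generalized inverse imply that reweighting beats its worst-case guarantee?
\end{enumerate}

\subsection{Prior Art}

Several classical results suggest a positive answer to the first question. Lewis's change of density \cite{Lewis} gives $\omega_p(\mA)\le m^{|1/2-1/p|}$ for every $\mA$. This is also the worst-case order of $\lambda_p(\mA)$ \cite{Sobczyk}, so reweighting is optimal in the minimax sense. At the other extreme, And\^o's description of contractive projections \cite{Ando} shows that $\lambda_p(\mA)=1$ implies $\omega_p(\mA)=1$ for $1<p<\infty$. In between, every operator on $L^p$ becomes bounded on $L^2$ after a change of density \cite{JJ}; see also \cite{Weis}. This makes a good projection bounded in a weighted Euclidean norm, but it does not make it orthogonal.

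More recent evidence comes from network flows. When $\mA$ is an incidence matrix, generalized inverses are linear oblivious routings and reweighted MPPs are electrical routings. The latter are good on expanders \cite{FKPS}, and convex combinations of them are polylogarithmically competitive on general graphs \cite{GHRSS}. A recent preprint \cite{Single} reports that a single electrical routing already gives an optimal oblivious routing. In approximation theory, weighted least squares attains the optimal worst-case order $\sqrt m$ in the uniform norm \cite{KPUU}.

The negative results that we know concern \emph{particular} weights. The Lebesgue constant of least squares can be unstable under a bounded change of measure \cite{Misspec}. A matrix with bounded absolute row and column sums can be invertible on $\ell^2$ without its inverse having such bounds \cite{Tessera}. To our knowledge, no earlier result separates $\omega_p$ from $\lambda_p$ by a growing factor. The difficulty is that the weights are arbitrary and may span many orders of magnitude. The map $\mW\mapsto\mA^\dagger_\mW$ is nonlinear, so the usual averaging over symmetries is not available.

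Some of our ingredients are borrowed. Section~\ref{sec:cube} combines an $\ell^q$ and an $\ell^2$ structure in the spirit of Rosenthal's spaces \cite{Rosenthal}. Section~\ref{sec:sparse} uses the counting argument behind the $\ell^1$ restricted isometry property of expanders \cite{BGIKS}. Section~\ref{sec:upper} combines changes of density as in \cite{Lewis,Weis} with polynomial approximation as in \cite{DMS}.

\subsection{Our Contributions and Paper Outline}

Section~\ref{sec:theory} fixes the notation. In Section~\ref{sec:cube} we answer the first question for $1<p<\infty$: Lewis's bound is attained, up to a constant, by matrices with bounded $\lambda_p$. For $p<2$ this already happens when $\lambda_p\le1+\varepsilon$, so the consequence of And\^o's theorem quoted above has no dimension-free stability.

Those matrices are very wide. In Section~\ref{sec:sparse} we show that nearly the same gap occurs for sparse matrices with $n=2m$, for all $p$ simultaneously, including $p=1$ and $p=\infty$. The good inverse in this case is the sparse pseudoinverse studied in \cite{DG}.

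Section~\ref{sec:upper} goes in the opposite direction. If the entrywise absolute value of $\mX\mA$ has bounded norm, then some reweighting improves Lewis's bound by a power of $m$. For $p\in\{1,\infty\}$ this assumption just says that $\lambda_p$ is bounded, so the two endpoints behave differently from all other exponents.

\subsection{Summary of the Bounds}

Table~\ref{tab} collects the results. From now on, $q$ is the exponent conjugate to $p$ and
\[
\alpha=\left|\tfrac12-\tfrac1p\right|=\left|\tfrac12-\tfrac1q\right|.
\]

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Range of $p$ & $\lambda_p(\mA)$ & $\omega_p(\mA)$ & Proof\\
\midrule
$1\le p\le\infty$ & arbitrary & always $\le m^\alpha$ & \cite{Lewis}\\
$1<p<\infty$ & $=1$ & always $=1$ & \cite{Ando}\\
\midrule
$1<p<2$ & $\le1+\varepsilon$ & can be $\ge\varepsilon m^\alpha/(4q)$ & Thm~\ref{thm:cube}\\
$2<p<\infty$ & $\le\sqrt{2p}$ & can be $\ge m^\alpha/21$ & Thm~\ref{thm:cube}\\
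all $p$ at once, $n=2m$ & $\le1+\sqrt d$ & can be $\ge d^{-5}m^{\alpha-8/\ln d}$ & Thm~\ref{thm:sparse}\\
$p\in\{1,\infty\}$ & $\le\lambda$ & always $\le45\lambda\,m^{1/2-1/(24\lambda)}$ & Thm~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{The best reweighted MPP compared with the best generalized inverse, for matrices of large rank $m$.}
\label{tab}
\end{table}

\section{Definitions and Known Results}\label{sec:theory}

All matrices are real, and $\mA\in\R^{m\times n}$ has rank $m<n$. For a matrix $\mM$ we write $\norm{\mM}_{p\to p}$ for the induced norm, $\norm{\mM}_F$ for the Frobenius norm, $\norm{\mM}_1$ for the sum of the absolute values of the entries, and $|\mM|$ for the entrywise absolute value.

\subsection{Generalized Inverses and Their Blow-Up}

The generalized inverses of $\mA$ are the matrices $\mX$ with $\mA\mX=\mI$.

\begin{definition}
The blow-up of a generalized inverse $\mX$ is
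\[
\norm{\mX\mA}_{p\to p}=\sup_{\vy\ne0}\frac{\norm{\mX\vy}_p}{\min\{\norm{\vx}_p:\mA\vx=\vy\}}.
\]
Its minimum over all generalized inverses is denoted by $\lambda_p(\mA)$.
\end{definition}

The transpose $(\mX\mA)^\T$ is a projection onto the row space of $\mA$, and its $\ell^q$ norm equals the blow-up. Thus $\lambda_p(\mA)$ is the projection constant of the row space in $\ell^q$.

\subsection{Reweighted MPPs}

\begin{definition}
A reweighted MPP of $\mA$ is a matrix \eqref{eq:wmpp} with $\mW=\diag(w_i)$ and all $w_i>0$. We set $\omega_p(\mA)=\inf_\mW\|\mA_\mW^\dagger\mA\|_{p\to p}$.
\end{definition}

The projection $(\mA_\mW^\dagger\mA)^\T$ is orthogonal for the inner product $\sum_iw_iy_iz_i$. In other words, it is the weighted least squares operator of the row space.

\begin{remark}\label{rem:zero}
By continuity, our lower bounds also hold when some weights vanish, provided that $\mA\mW\mA^\T$ is invertible. They therefore cover every selection of columns followed by an MPP, and in particular the inversion of any square submatrix.
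\end{remark}

\subsection{Moment Inequalities}

Let $\vxi$ be uniform on $\{-1,1\}^m$. We use the inequalities of Khintchine and Bonami in the following form \cite[Chapter 9]{OD}. For $r\ge2$, $\vf\in\R^m$ and symmetric $\mB$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\norm{\ip{\vxi,\vf}}_{L^1}\ge\norm{\vf}_2/\sqrt3,\qquad
\norm{\ip{\vxi,\vf}}_{L^r}\le\sqrt r\norm{\vf}_2,\\
\norm{\vxi^\T\mB\vxi-\tr\,\mB}_{L^r}\le\sqrt2\,r\norm{\mB}_F.
\end{gathered}
\end{equation}

\section{Matrices on Which Reweighting Attains Its Worst Case}\label{sec:cube}

For $0<\sigma\le1$, let $\mA_\sigma$ be the $m\times m2^m$ matrix with columns
\[
\va=\sqrt m\,\ve_v+\sigma\vxi,\qquad v\in\{1,\dots,m\},\quad\vxi\in\{-1,1\}^m.
\]

\begin{theorem}\label{thm:cube}
\leavevmode
\begin{enumerate}
\item Let $1<p<2$, $0<\varepsilon\le1$ and $\mA=\mA_\sigma$ with $\sigma=\varepsilon/\sqrt q$. For $m\ge m_0(p,\varepsilon)$,
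\[
\lambda_p(\mA)\le1+\varepsilon,\qquad\omega_p(\mA)\ge\frac{\varepsilon}{4q}\,m^\alpha.
\]
The same lower bound holds for the blow-up of every arithmetic mean of at most $c\,m/\ln^2m$ reweighted MPPs, where $c=c(p,\varepsilon)>0$.
\item Let $2<p<\infty$ and $\mA=\mA_\sigma$ with $\sigma=1$. For $m\ge m_0(p)$,
\[
\lambda_p(\mA)\le\sqrt{2p},\qquad\omega_p(\mA)\ge\frac1{21}\,m^\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The row space carries two copies of each vector $\vf$, namely $\sqrt m f_v$ and $\sigma\ip{\vxi,\vf}$. A good inverse reads one copy and ignores the other. Least squares reads both. To suppress the unwanted copy, the weights would have to concentrate on a very small set of columns, and this is itself expensive when $1<p<\infty$.
\end{remark}

In the rest of this section $m$ is large, and constants in $O(\cdot)$ depend on $p$ and $\sigma$.

\subsection{The good inverses}

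We give the set of pairs $(v,\vxi)$ the uniform probability measure, and regard vectors $u\in\R^n$ as random variables. For a generalized inverse $\mX$, put $\phi(u)=\mX^\T u$. Then the blow-up $K$ of $\mX$ is the norm on $L^q$ of the map $u\mapsto\ip{\va,\phi(u)}$.

If $p<2$, take $\phi(u)=\E[\sqrt m\,\ve_vu]$. This defines a generalized inverse because $\E[\sqrt m\,\ve_v\va^\T]=\mI$. We have $\sqrt m\,\phi(u)_v=\E[u\mid v]$, so $\norm{\phi(u)}_2\le\norm u_{L^2}\le\norm u_{L^q}$. By \eqref{eq:moments}, $K\le1+\sigma\sqrt q=1+\varepsilon$.

If $p>2$, take $\phi(u)=\E[\vxi u]$, and note that $\E[\vxi\va^\T]=\mI$. The dual form of \eqref{eq:moments} gives $\norm{\phi(u)}_2\le\sqrt p\norm u_{L^q}$. Since $\norm{\ip{\va,\vf}}_{L^q}\le\norm{\ip{\va,\vf}}_{L^2}=\sqrt2\norm{\vf}_2$, we get $K\le\sqrt{2p}$.

This proves both upper bounds. For the lower bounds we record two estimates, valid for every generalized inverse:
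\begin{equation}\label{eq:read}
m^{1/2-1/q}\norm{\phi(u)}_q\le K\norm u_{L^q},\qquad
\norm{\phi(u)}_2\le\sqrt3\,K\norm u_{L^q}.
\end{equation}
The first follows by conditioning $\ip{\va,\phi(u)}$ on $v$. For $q>2$ it implies the second by H\"older's inequality. For $q<2$, where $\sigma=1$, the second follows by taking the odd part in $\vxi$ and using \eqref{eq:moments}. We also note that $m/2\le\norm{\va}_2^2\le4m$.

\subsection{Useful weights are spread out}

Normalize a weight by $\E w=1$. The corresponding reweighted MPP has
\[
\phi(u)=\mG^{-1}\E[w\va u],\qquad\mG=\E[w\va\va^\T].
\]
Put $s_j=\E[w\mathbf 1_{v=j}]$ and
\[
\mD=\diag(ms_j+\sigma^2),\qquad\mC=\E[w\sqrt m\,\ve_v\vxi^\T],\qquad\mS=\E[w\vxi\vxi^\T]-\mI,
\]
so that
\begin{equation}\label{eq:gram}
\mG=\mD+\sigma(\mC+\mC^\T)+\sigma^2\mS.
\end{equation}

\begin{lemma}\label{lem:spread}
Suppose that the arithmetic mean of $k\le m$ reweighted MPPs has blow-up $K\le\sqrt m$. Then each of the $k$ weights satisfies
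\[
\norm{\mS}_F=O(\ln m),\qquad\|\mD^{-1/2}\mC\|_F=O(\ln m).
\]
\end{lemma}

\begin{proof}
Let $w_t$ and $\mG_t$, $1\le t\le k$, be the weights and their Gram matrices, and let $\phi$ correspond to the mean. The largest eigenvalue of $\mG_t$ is at most $\tr\,\mG_t\le4m$, so $\va^\T\mG_t^{-1}\va\ge1/8$. For any $\psi\ge0$ and any one of the weights $w$, it follows that
\[
\frac{\E[w\psi]}{8k}\le\frac1k\sum_t\E[w_t\psi\,\va^\T\mG_t^{-1}\va]=\sum_{j=1}^m\phi(a_j\psi)_j\le m\cdot\sqrt3K\cdot2\sqrt m\,\norm\psi_{L^q},
\]
where the last step uses \eqref{eq:read}. Hence $\E[w\psi]\le m^4\norm\psi_{L^q}$. Apply this to $\psi^{\ln m}$, and use Jensen's inequality for the probability density $w$, to get
\begin{equation}\label{eq:spread}
\E[w\psi]\le e^4\norm\psi_{L^{q\ln m}}.
\end{equation}

For symmetric $\mB$ with $\norm{\mB}_F\le1$, \eqref{eq:spread} and \eqref{eq:moments} give
\[
\tr(\mB\mS)=\E[w(\vxi^\T\mB\vxi-\tr\,\mB)]=O(\ln m).
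\]
This proves the first claim. For the second, let $\mB$ have rows $\beta_j\vth_j^\T$, with unit vectors $\vth_j$ and $\sum_j\beta_j^2\le1$. By the Cauchy--Schwarz inequality,
\[
\tr(\mB^\T\mD^{-1/2}\mC)=\E\Big[w\sqrt{m/D_{vv}}\;\beta_v\ip{\vth_v,\vxi}\Big]
\le\Big(\sum_j\frac{ms_j}{D_{jj}}\beta_j^2\Big)^{1/2}\big(\E[w\ip{\vth_v,\vxi}^2]\big)^{1/2}.
\]
The first factor is at most one. The second is $O(\sqrt{\ln m})$, by \eqref{eq:spread} and by \eqref{eq:moments} applied conditionally on $v$.
\end{proof}

\subsection{The lower bounds}

We may assume that $K\le\sqrt m$, since otherwise there is nothing to prove. Thus Lemma~\ref{lem:spread} applies.

\begin{proof}[Proof of Theorem~\ref{thm:cube}, part 1]
We study the response of $\phi$ to linear functions of $\vxi$. For a single weight it is given by the matrix
\[
\mN_w=\mG^{-1}\E[w\va\vxi^\T]=\mG^{-1}(\sigma\mI+\mC+\sigma\mS).
\]
Define the symmetric matrix $\mE$ by $\mG=\mD^{1/2}(\mI+\mE)\mD^{1/2}$. Since $\|\mD^{-1/2}\|_{2\to2}\le1/\sigma$, equation \eqref{eq:gram} and Lemma~\ref{lem:spread} give $\norm{\mE}_F=O(\ln m)$. For $\mZ=\mN_w-\sigma\mD^{-1}$, direct multiplication shows that
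\[
(\mI+\mE)\mD^{1/2}\mZ=\mF,\qquad\text{where }\ \mF=\mD^{-1/2}\mC+\sigma\mD^{-1/2}\mS-\sigma\mE\mD^{-1/2},
\]
and $\norm{\mF}_F=O(\ln m)$. Split the spectrum of $\mE$ to write $\mE=\mE_0+\mE_1$, with $\norm{\mE_0}_{2\to2}\le1/2$ and $\rank\mE_1\le4\norm{\mE}_F^2$. Then
\[
\mZ=\mD^{-1/2}(\mI+\mE_0)^{-1}\big(\mF-\mE_1\mD^{1/2}\mZ\big)
\]
is the sum of a matrix of Frobenius norm $O(\ln m)$ and a matrix of rank $O(\ln^2m)$.

Now average over the $k$ weights. The mean $\mN$ of the matrices $\mN_w$ satisfies $\mN\vth=\phi(\ip{\vxi,\vth})$ and
\[
\mN=\overline\mD+\mZ_0+\mZ_1,\qquad\norm{\mZ_0}_F=O(\ln m),\qquad\rank\mZ_1=O(k\ln^2m).
\]
Here $\overline\mD$ is the mean of the diagonal matrices $\sigma\mD^{-1}$, so its diagonal entries lie in $[0,1/\sigma]$. Since $\sum_js_j=1$, convexity gives $\tr\,\mD^{-1}\ge m/(1+\sigma^2)$. Hence $\tr\,\overline\mD\ge\sigma m/2$.

Let $\bm\Pi$ be the orthogonal projection onto the kernel of $\mZ_1$. If $k\le cm/\ln^2m$ with $c$ small enough, then
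\[
\sqrt m\norm{\mN}_F\ge\tr(\mN\bm\Pi)\ge\frac{\sigma m}2-\frac{\rank\mZ_1}\sigma-\sqrt m\norm{\mZ_0}_F\ge\frac{\sigma m}4.
\]
Some row of $\mN$ therefore has Euclidean norm at least $\sigma/4$, so there is a unit vector $\vth$ with $\norm{\mN\vth}_q\ge\sigma/4$. Inserting $u=\ip{\vxi,\vth}$ in the first inequality of \eqref{eq:read} yields $m^\alpha\sigma/4\le K\sqrt q$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}, part 2]
Now $q<2$, $\sigma=1$, and there is one weight. We study the response to functions of $v$. Let
\[
\mZ=\mG^{-1}\E[w\va\sqrt m\,\ve_v^\T],\qquad\eta=\sqrt3Km^{-\alpha},
\]
so that $\mZ\vth=\phi(\sqrt m\,\theta_v)$. We have $\|\sqrt m\,\mathbf 1_{v=j}\|_{L^q}=m^{-\alpha}$ and $\|\sqrt m\,\theta_v\|_{L^q}\le\norm{\vth}_2$. Thus \eqref{eq:read} gives
\[
\norm{\mZ\ve_j}_2\le\eta\ \text{ for all }j,\qquad\norm{\mZ}_F\le\eta\sqrt m,\qquad\norm{\mZ}_{2\to2}\le\eta m^\alpha.
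\]
By Lemma~\ref{lem:spread}, and because $\alpha<1/2$,
\[
\E[w\norm{\mZ\vxi}_2^2]=\norm{\mZ}_F^2+\tr(\mZ^\T\mZ\mS)\le\eta^2m+\eta^2m^{\alpha+1/2}\norm{\mS}_F\le4\eta^2m.
\]
On the other hand, $\ip{\va,\sqrt m\,\ve_v}\ge m-\sqrt m\ge m/2$. Therefore
\[
\frac m2\le\tr(\mG\mZ)=\E[w\,\va^\T\mZ\va]\le2\sqrt m\;\E\big[w(\sqrt m\,\eta+\norm{\mZ\vxi}_2)\big]\le6\eta m.
\]
Hence $\eta\ge1/12$, and $K\ge m^\alpha/21$.
\end{proof}

\section{Sparse Matrices That Defeat Reweighting in All Norms}\label{sec:sparse}

The previous argument charges the weights for being concentrated. When $n=2m$ there is little room for this, and the weights are free to select a basis of columns. We need a different mechanism.

\begin{theorem}\label{thm:sparse}
Let $d\ge2000$ and $m\ge d^5$ be integers. There is $\mT\in\R^{m\times m}$, with at most $d$ nonzero entries in each row and column, such that
\[
\mA=[\,\mI+\mT,\ \mI-\mT\,]
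\]
has the following properties, for all $1\le p\le\infty$ simultaneously.
\begin{enumerate}
\item The matrix $\mX_0=\frac12[\,\mI,\ \mI\,]^\T$ is the unique generalized inverse with the smallest entrywise $\ell^1$ norm, and
\[
\norm{\mX_0\mA}_{p\to p}\le\big\|\,|\mX_0\mA|\,\big\|_{p\to p}\le1+\sqrt d.
\]
\item $\omega_p(\mA)\ge d^{-5}m^{\alpha-8/\ln d}$.
\end{enumerate}
\end{theorem}

\begin{remark}
A large constant $d$ gives bounded $\lambda_p$ and $\omega_p\ge c(\varepsilon)m^{\alpha-\varepsilon}$. Taking $\ln d\approx\sqrt{\ln m}$ gives $\omega_p/\lambda_p\ge m^\alpha e^{-O(\sqrt{\ln m})}$. Thus the worst ratio is $m^{\alpha-o(1)}$ for every $p$, even when $n=2m$.
\end{remark}

\begin{remark}
Two reformulations follow by transposition.
\begin{enumerate}
\item Take $p=1$. There are $m$-dimensional spaces of functions on $2m$ points with projection constant at most $C(\varepsilon)$ in the uniform norm, for which \emph{every} weighted least squares operator and \emph{every} interpolation operator has Lebesgue constant at least $c(\varepsilon)m^{1/2-\varepsilon}$.
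\item Take a direct sum over $m$, with $d$ fixed and $8/\ln d<\alpha$. For every $q\ne2$ we obtain a complemented subspace of $\ell^q$ whose weighted orthogonal projection, defined block by block, is unbounded for every choice of weights.
\end{enumerate}
\end{remark}

\subsection{Three lemmas on expanders}

Let $\mM$ be an $m\times m$ matrix of nonnegative integers with all row and column sums equal to $d$. We view it as a bipartite multigraph. For a set $S$ of columns, $\Gamma(S)$ is the set of rows adjacent to $S$. For a set $U$ of rows, $\deg_U(v)=\sum_{u\in U}M_{uv}$. We put $s_0=m/(200d^4)$, and write $\norm{\vx}_{(k)}$ for the sum of the $k$ largest absolute values of the entries of $\vx$. The following lemmas are proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exist}
There is such a matrix $\mM$ with zero diagonal for which both $\mM_1=\mM^\T$ and $\mM_2=\mM$ satisfy
\begin{align}
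|\Gamma(S)|&\ge(d-2)|S|&&\text{whenever }|S|\le s_0,\label{eq:E1}\\
|\Gamma(S)|&>7m/8&&\text{whenever }|S|\ge16m/d.\label{eq:E2}
\end{align}
\end{lemma}

We fix this matrix and set $\mT=\mM/\sqrt d$.

\begin{lemma}\label{lem:rip}
Let $\ell\in\{1,2\}$, and let $U$ be a set of rows of $\mM_\ell$ with $d|U|\le s_0$. For every $\vx\in\R^m$,
\[
\sum_v\deg_U(v)\,|x_v|\le\sum_{u\in U}|(\mM_\ell\vx)_u|+4\norm{\vx}_{(d|U|)}.
\]
\end{lemma}

\begin{lemma}\label{lem:prune}
Let $U_1,U_2\subset\{1,\dots,m\}$ have size $\lfloor m/4\rfloor$. There are subsets $U_\ell'\subset U_\ell$ and sets $B_1,B_2$, each of the latter of size at most $17m/d$, such that $U_1'\cup U_2'$ is disjoint from $B_1\cup B_2$ and, in the graph $\mM_\ell$,
\[
\deg_{U'_\ell}(v)=0\ \text{ for }v\in B_\ell,\qquad\deg_{U'_\ell}(v)\ge d/200\ \text{ for }v\notin B_\ell.
\]
\end{lemma}

\subsection{The sparse pseudoinverse}

We index the columns of $\mA$ by pairs $(v,\pm)$, and call $v$ a vertex.

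\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 1]
Clearly $\mA\mX_0=\mI$. All row and column sums of $|\mX_0\mA|$ equal $1+\sqrt d$, which gives the norm bound for every $p$.

By \eqref{eq:E1} with $|S|=1$, the entries of $\mM$ are at most $3$. So row $v$ of $\mA$ has ones in positions $(v,\pm)$, and entries of modulus less than one elsewhere. Hence $\mA\vx=\ve_v$ implies $\norm{\vx}_1\ge1$, with equality only if $\vx$ is supported on these two positions. The two columns $\ve_v\pm\mT\ve_v$ are linearly independent, so equality forces $\vx=\mX_0\ve_v$.
\end{proof}

\subsection{Every reweighted projection is delocalized}

The idea is to compare a typical weight with the heaviest quarter and the lightest quarter of all weights. Each comparison gives inequalities in which the weights no longer appear. Expansion then forces the rows or columns of the projection to spread over the whole graph.

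\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 2]
Fix the weights and let $\mR=\mA_\mW^\dagger\mA$. We will show that $\norm{\mR}_1$ is large.

\medskip\noindent\emph{Step 1: eliminating the weights.}
Order the vertices by $\rho_v=\max(w_{(v,+)},w_{(v,-)})$. Let $U_1$ be the $\lfloor m/4\rfloor$ heaviest vertices and $U_2$ the $\lfloor m/4\rfloor$ lightest. For each remaining vertex $v$, choose an index $i=(v,\pm)$ with $w_i=\rho_v$, and call it a \emph{source}. There are at least $m/2$ sources.

For a source $i$, put $\vy=\mR^\T\ve_i$ and $\vz=(\mR-\mI)\ve_i$. Then $\vy$ lies in the row space of $\mA$ and $\vz$ lies in its kernel. Thus $\vy=\mY_1\vf_1$ and $\vz=\mY_2\vf_2$ for some $\vf_1,\vf_2\in\R^m$, where
\[
\mY_1=\mA^\T=\begin{bmatrix}\mI+\mT^\T\\\mI-\mT^\T\end{bmatrix},\qquad
\mY_2=\begin{bmatrix}\mI-\mT\\-\mI-\mT\end{bmatrix}.
\]
(The columns of $\mY_2$ span the kernel, since $\mA\mY_2=\mathbf 0$ and $\mY_2$ has rank $m$.) In particular,
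\begin{equation}\label{eq:l1}
\norm{\vy}_1+\norm{\vz}_1\ge2\big(\norm{\vf_1}_1+\norm{\vf_2}_1\big).
\end{equation}

Since $\mW^{-1}\mR$ is symmetric, $z_j=(w_j/w_i)y_j$ for all $j\ne i$. Fix $u\in U_1\cup U_2$. Let $f,g,a,b$ be the $u$th entries of $\vf_1,\vf_2,\mT^\T\vf_1,\mT\vf_2$, and let $t_\pm=w_{(u,\pm)}/w_i$. The two equations at $u$ read
\[
g-b=t_+(f+a),\qquad-g-b=t_-(f-a).
\]
Solving for $a$ and $b$ gives
\[
(t_++t_-)a=2g-(t_+-t_-)f,\qquad(t_++t_-)b=(t_--t_+)g-2t_+t_-f.
\]
If $u\in U_1$, then $t_++t_-\ge1$, so $|a|\le|f|+2|g|$. If $u\in U_2$, then $t_\pm\le1$, so $|b|\le|f|+|g|$. In both cases,
\begin{equation}\label{eq:local}
|(\mM_\ell\vf_\ell)_u|\le2\sqrt d\,\big(|(\vf_1)_u|+|(\vf_2)_u|\big)\qquad(u\in U_\ell).
\end{equation}

Apply Lemma~\ref{lem:prune}; the sets it produces do not depend on the source. Let $\wt\vf_\ell$ be $\vf_\ell$ with its entries in $B_\ell$ set to zero. By the lemma, for $u\in U'_\ell$ neither side of \eqref{eq:local} changes when $\vf_1,\vf_2$ are replaced by $\wt\vf_1,\wt\vf_2$.

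\medskip\noindent\emph{Step 2: passing to larger scales.}
For integers $k\ge1$ put
\[
\Phi(k)=\|\wt\vf_1\|_{(k)}+\|\wt\vf_2\|_{(k)},\qquad\Psi(k)=\Phi(k)/\sqrt k.
\]
Suppose that $d^2k\le s_0$. Let $S$ be the positions of the $k$ largest entries of $\wt\vf_\ell$ in absolute value, omitting zero entries, and let $U=\Gamma(S)\cap U'_\ell$. Then $|U|\le dk$, and $\deg_U(v)\ge d/200$ for $v\in S$. Lemma~\ref{lem:rip} and \eqref{eq:local} give
\[
\frac d{200}\|\wt\vf_\ell\|_{(k)}\le2\sqrt d\,\Phi(dk)+4\|\wt\vf_\ell\|_{(d^2k)}.
\]
Summing over $\ell$ and dividing by $d\sqrt k/200$, we obtain
\begin{equation}\label{eq:growth}
\Psi(k)\le1600\max\{\Psi(dk),\Psi(d^2k)\}.
\end{equation}

Start from a maximizer of $\Psi$ on $\{1,\dots,m\}$, and iterate \eqref{eq:growth} until $d^2k>s_0$. This takes at most $\ln m/\ln d$ steps, and ends at some $k>m/(200d^6)$. Since $\ln1600<7.4$,
\[
\norm{\vf_1}_1+\norm{\vf_2}_1\ge\frac{\sqrt m}{15d^3}\,m^{-7.4/\ln d}\max_{k\le m}\Psi(k).
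\]
The $k$th largest entry of a vector $\vx$ in absolute value is at most $\norm{\vx}_{(k)}/k$. Hence
\[
e_i^2:=\|\wt\vf_1\|_2^2+\|\wt\vf_2\|_2^2\le(1+\ln m)\max_{k\le m}\Psi(k)^2.
\]
Also $1+\ln m\le(1+\ln m/\ln d)\ln d\le d\,m^{1/\ln d}$. Together these give
\begin{equation}\label{eq:source}
\norm{\vf_1}_1+\norm{\vf_2}_1\ge\frac{m^{1/2-8/\ln d}}{15d^{7/2}}\;e_i.
\end{equation}

\medskip\noindent\emph{Step 3: most sources have $e_i>1/(4\sqrt d)$.}
Let $J$ be the set of sources with $e_i\le1/(4\sqrt d)$. Let $\mF_\ell$ and $\wt\mF_\ell$ have as columns the vectors $\vf_\ell$ and $\wt\vf_\ell$ of these sources. If $[\,\cdot\,]_J$ keeps the rows in $J$, then
\[
\mI_{|J|}=\mR_{JJ}-(\mR-\mI)_{JJ}=[\mY_1\mF_1]_J^\T-[\mY_2\mF_2]_J.
\]
Replacing $\mF_\ell$ by $\wt\mF_\ell$ changes the right-hand side by a matrix of rank at most $|B_1|+|B_2|\le34m/d$. A perturbation of $\mI_{|J|}$ of rank $r$ has squared Frobenius norm at least $|J|-r$. Since $\norm{\mY_\ell}_{2\to2}^2\le2(1+d)\le4d$, we conclude that
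\[
|J|-\frac{34m}d\le8d\big(\|\wt\mF_1\|_F^2+\|\wt\mF_2\|_F^2\big)\le\frac{|J|}2.
\]
Thus $|J|\le68m/d\le m/4$, and at least $m/4$ sources lie outside $J$.

\medskip\noindent\emph{Step 4: conclusion.}
Put $\beta=m^{1/2-8/\ln d}/(60d^4)$. Summing \eqref{eq:l1} and \eqref{eq:source} over the sources outside $J$ gives
\[
\norm{\mR}_1+\norm{\mR-\mI}_1\ge\beta m/2.
\]
Since $\norm{\mR}_1\ge\tr\,\mR=m$, the left-hand side is at most $4\norm{\mR}_1$. As $\mR$ has $2m$ rows and $2m$ columns, both $\norm{\mR}_{1\to1}$ and $\norm{\mR}_{\infty\to\infty}$ are at least $\beta/16$. Comparing $\ell^p$ with $\ell^1$ if $p\le2$, and with $\ell^\infty$ if $p\ge2$, we get
\[
\norm{\mR}_{p\to p}\ge(2m)^{\alpha-1/2}\,\frac\beta{16}\ge\frac{m^{\alpha-8/\ln d}}{1400\,d^4}\ge d^{-5}m^{\alpha-8/\ln d}.\qedhere
\]
\end{proof}

\section{Matrices on Which Reweighting Beats Its Worst Case}\label{sec:upper}

Theorem~\ref{thm:sparse} falls short of Lewis's exponent by a small amount, whereas Theorem~\ref{thm:cube} does not. The next result, proved in Appendix~\ref{app:upper}, shows that this difference is real.

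\begin{theorem}\label{thm:upper}
Let $1\le p\le\infty$. Every $\mA$ of rank $m$ satisfies $\omega_p(\mA)\le2m^\alpha$. If $\mA$ has a generalized inverse $\mX$ with $\big\|\,|\mX\mA|\,\big\|_{p\to p}\le\lambda$, then
\[
\omega_p(\mA)\le45\,\lambda\,m^{\max\{0,\ \alpha-1/(24\lambda)\}}.
\]
\end{theorem}

The first assertion is Lewis's bound with a weaker constant. We include it because it comes out of the same proof. For $p\in\{1,\infty\}$, taking entrywise absolute values does not change the induced norm. Combining the three theorems therefore gives the following picture.

\begin{corollary}\label{cor:main}
Let $\Omega_p(m,\lambda)$ be the supremum of $\omega_p(\mA)$ over all matrices of rank $m$ with $\lambda_p(\mA)\le\lambda$. Fix $p$ and $\lambda$, and let $m\to\infty$.
\begin{enumerate}
\item If $1<p<2$ and $\lambda>1$, or if $2<p<\infty$ and $\lambda\ge\sqrt{2p}$, then $\Omega_p(m,\lambda)=\Theta(m^\alpha)$.
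\item If $p\in\{1,\infty\}$ and $\lambda\ge50$, then
\[
c(\lambda)\,m^{1/2-5/\ln\lambda}\le\Omega_p(m,\lambda)\le45\lambda\,m^{1/2-1/(24\lambda)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The first lower bound is Theorem~\ref{thm:cube}. The second is Theorem~\ref{thm:sparse} with $d=\lfloor(\lambda-1)^2\rfloor$, which satisfies $d\ge2000$ and $d\ge\lambda^{8/5}$.
\end{proof}

\section{Conclusion}

Reweighted MPPs solve individual $\ell^p$ problems, they are optimal in the worst case, and they are optimal whenever the best blow-up is exactly one and $1<p<\infty$. We showed that, in spite of this, they can miss the best generalized inverse of a given matrix by essentially the whole worst-case factor. In this sense the norm-minimizing inverses of \cite{DG} are a strictly more powerful tool than any choice of weights.

Three questions remain open. For $p\in\{1,\infty\}$ we did not determine the exact saving in the exponent, which lies between constant multiples of $1/\lambda$ and $1/\ln\lambda$. For $2<p<\infty$ we do not know whether the full gap occurs with $\lambda_p$ arbitrarily close to one. Finally, our lower bound for averages of reweighted MPPs covers only $1<p<2$. An analogue at the endpoints would be particularly interesting, since such averages are effective for network matrices \cite{GHRSS}.

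\appendix
\section{Proofs of Formal Statements}

\subsection{Proofs of Lemmas~\ref{lem:exist}, \ref{lem:rip} and \ref{lem:prune}}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\mM$ be the sum of $d$ independent uniformly random permutation matrices. Fix $S$ with $|S|=s\le s_0$, and reveal the $ds$ edges at $S$ one by one. Each edge ends in a previously seen row with conditional probability at most $ds/(m-s)\le2ds/m$. A violation of \eqref{eq:E1} requires at least $2s$ such repetitions. So \eqref{eq:E1} fails with probability at most
\[
\sum_{1\le s\le s_0}\binom ms\binom{ds}{2s}\Big(\frac{2ds}m\Big)^{2s}\le\sum_{1\le s\le s_0}\Big(\frac{e^3d^4s}m\Big)^s<\frac18.
\]
If $|S|\ge16m/d$ and $|S'|\ge m/8$, there is no edge between $S$ and $S'$ with probability at most $(1-|S'|/m)^{d|S|}\le e^{-2m}$. So \eqref{eq:E2} fails with probability at most $4^me^{-2m}<1/8$. The same bounds hold for $\mM^\T$, hence some $\mM$ has all four properties.

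The zero entries of $\mM$ form a bipartite graph of minimum degree at least $m-d\ge m/2$. By Hall's theorem it has a perfect matching. Permuting the columns moves this matching to the diagonal and preserves the four properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
Let $v_1,v_2,\dots$ be the at most $d|U|\le s_0$ columns adjacent to $U$, in decreasing order of $|x_v|$. List all edges at $v_1$, then all edges at $v_2$, and so on. Give an edge at $v$ the value $|x_v|$, and call it \emph{repeated} if its row appears earlier in the list.

By \eqref{eq:E1}, at most $2j$ of the edges at $v_1,\dots,v_j$ are repeated. Summation by parts shows that the total value of the repeated edges is at most $2\sum_j|x_{v_j}|\le2\norm{\vx}_{(d|U|)}$.

All edges at a row $u\in U$ are listed, and exactly one of them is not repeated. By the triangle inequality, $|(\mM_\ell\vx)_u|$ is at least the total value of the edges at $u$, minus twice the value of the repeated ones. Summing over $u\in U$ gives the claim.
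\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Start with $U'_\ell=U_\ell$ and $B_\ell=\emptyset$. As long as there are $\ell$ and $v\notin B_\ell$ with $\deg_{U'_\ell}(v)<d/200$ in $\mM_\ell$, do the following: add $v$ to $B_\ell$, delete its neighbors in $\mM_\ell$ from $U'_\ell$, and delete $v$ itself from $U_1'$ and $U_2'$. The process ends, and its output has all the required properties except possibly the bound on $|B_\ell|$.

Suppose that some $B_\ell$ reaches the size $t=\lceil16m/d\rceil\le17m/d$, and consider the first time this happens. At that time, at most $td/200+2t\le0.102\,m$ elements have been deleted from $U_\ell$. So $|U'_\ell|\ge m/8$. But $U'_\ell$ is disjoint from $\Gamma(B_\ell)$, which contradicts \eqref{eq:E2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For the first assertion, take any generalized inverse $\mX$ and any admissible $\lambda$. Let $\mQ=(\mX\mA)^\T$. This is a projection onto the row space $Y$ of $\mA$, and $\|\,|\mQ|\,\|_{q\to q}\le\lambda$. Note that $\lambda\ge1$, and put $\Lambda=4\lambda$.

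\medskip\noindent\emph{Choosing the weights.}
For a positive vector $\mu\in\R^n$, let $\mP_\mu=(\mA_\mW^\dagger\mA)^\T$ with $w_i=\mu_i^{1-2/q}$, and let $\tau(\mu)$ be its diagonal. The entries of $\tau(\mu)$ are nonnegative and sum to $m$. With powers taken entrywise, consider the continuous map
\[
\mu\mapsto\frac14\left[\frac{\mathbf 1}n+\frac{\tau(\mu)}m+\Big(\frac{|\mQ|\mu^{1/q}}\lambda\Big)^q+\Big(\frac{|\mQ|^\T\mu^{1/p}}\lambda\Big)^p\right],
\]
where a term with an infinite outer exponent is omitted. It maps the compact convex set $\{\mu:\mu_i\ge1/(4n),\ \sum_i\mu_i\le1\}$ into itself. By Brouwer's theorem it has a fixed point $\mu$, which satisfies
\begin{equation}\label{eq:fix}
\tau(\mu)\le4m\mu,\qquad|\mQ|\mu^{1/q}\le\Lambda\mu^{1/q},\qquad|\mQ|^\T\mu^{1/p}\le\Lambda\mu^{1/p}.
\end{equation}
If a term was omitted, the corresponding inequality holds directly by assumption.

The matrix $\mD=\diag(\mu_i^{1/q})$ is an isometry from $L^q(\mu)$ to $\ell^q$. The operator $\wt\mP=\mD^{-1}\mP_\mu\mD$ is the orthogonal projection of $L^2(\mu)$ onto $\wt Y=\mD^{-1}Y$. Hence $\omega_p(\mA)\le\|\wt\mP\|_{L^q(\mu)}$. By \eqref{eq:fix},
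\begin{equation}\label{eq:christoffel}
|(\wt\mP u)_i|\le\sqrt{\tau_i/\mu_i}\,\norm u_{L^2(\mu)}\le2\sqrt m\norm u_{L^2(\mu)}\le2\sqrt m\norm u_{L^\infty}.
\end{equation}
By the Riesz--Thorin theorem and duality, every self-adjoint operator $\bm\Delta$ on $L^2(\mu)$ satisfies
\begin{equation}\label{eq:RT}
\norm{\bm\Delta}_{L^q(\mu)}\le\norm{\bm\Delta}_{L^2(\mu)}^{1-2\alpha}\norm{\bm\Delta}_{L^\infty}^{2\alpha}.
\end{equation}
For $\bm\Delta=\wt\mP$ this proves $\omega_p(\mA)\le2m^\alpha$.

\medskip\noindent\emph{Expanding the projection.}
By \eqref{eq:fix}, the projection $\wt\mQ=\mD^{-1}\mQ\mD$ has norm at most $\Lambda$ on $L^\infty$ and on $L^1(\mu)$, hence on $L^2(\mu)$. The same holds for its adjoint $\wt\mQ^*$ in $L^2(\mu)$.

The self-adjoint operator $\mB=\wt\mQ\wt\mQ^*$ vanishes on $\wt Y^\perp$. On $\wt Y$ its spectrum lies in $[1,\Lambda^2]$, because $\ip{\wt\mQ^*y,y}=\ip{y,y}$ for $y\in\wt Y$. With $T_k$ the Chebyshev polynomials, define
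\[
r_k(x)=T_k\Big(\frac{\Lambda^2+1-2x}{\Lambda^2-1}\Big)\Big/T_k\Big(\frac{\Lambda^2+1}{\Lambda^2-1}\Big),\qquad\bm\Delta_k=r_k(\mB)-r_{k+1}(\mB).
\]
Then $r_0\equiv1$, $r_k(0)=1$, and $|r_k|\le2\big(\frac{\Lambda-1}{\Lambda+1}\big)^k\le2e^{-2k/\Lambda}$ on $[1,\Lambda^2]$. It follows that
\[
\wt\mP=\sum_{k\ge0}\bm\Delta_k,\qquad\bm\Delta_k=\wt\mP\bm\Delta_k,\qquad\norm{\bm\Delta_k}_{L^2(\mu)}\le4e^{-2k/\Lambda}.
\]

We bound $\bm\Delta_k$ on $L^\infty$ in two ways. First, \eqref{eq:christoffel} gives $\norm{\bm\Delta_k}_{L^\infty}\le8\sqrt m\,e^{-2k/\Lambda}$. Second, the operator $((\Lambda^2+1)\mI-2\mB)/(\Lambda^2-1)$ has norm less than $7/2$ on $L^\infty$, since $\Lambda\ge4$. The three-term recurrence for $T_k$ then gives $\norm{r_k(\mB)}_{L^\infty}\le8^k$, so $\norm{\bm\Delta_k}_{L^\infty}\le9\cdot8^k$. As $8e^{2/\Lambda}<e^3$, the two bounds combine to
\[
\norm{\bm\Delta_k}_{L^\infty}\le9e^{-2k/\Lambda}x_k,\qquad x_k=\min\{e^{3k},\sqrt m\}.
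\]
Now use \eqref{eq:RT}, together with $e^{-k/\Lambda}\le x_k^{-1/(3\Lambda)}$ and $1\le x_k\le\sqrt m$:
\[
\norm{\bm\Delta_k}_{L^q(\mu)}\le9e^{-2k/\Lambda}x_k^{2\alpha}\le9e^{-k/\Lambda}\,m^{\max\{0,\ \alpha-1/(6\Lambda)\}}.
\]
Summing over $k$ and using $\sum_{k\ge0}e^{-k/\Lambda}\le1+\Lambda\le5\lambda$ completes the proof.\qed

\end{document}
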